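# How Much Can Head Nodes Teach Tail Nodes? The Exact Label Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) predict poorly on low-degree tail nodes. A successful remedy is to pseudo-label high-degree head nodes and then drop their edges. Here we determine how many labels *any* strategy needs to transfer from heads to tails. Nodes have arbitrary latent types and labels, and they receive conditionally independent messages with a bounded likelihood ratio. For tails of degree $k\ge2$ and heads of degree $D>k$, the minimax number of labels for excess error $\varepsilon$ is

$$\varepsilon^{-4-2\,(k-\lfloor D/2\rfloor)_+/(k-1)+o(1)}.$$

This count does not depend on the features or on the size of the network. The VC dimension enters only the number of unlabeled heads, and does so nearly linearly. The exponent falls with every second neighbor until heads have twice the degree of tails, and is constant afterwards. The upper bound uses strong subadditivity of matrix entropy. The lower bound hides a random tensor inside a $D$-wise uniform distribution.

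## 1 Introduction

TuneUp (Hu et al., 2022) trains a GNN on the full graph, pseudo-labels the unlabeled nodes, and trains again with edges dropped. Its analysis suggests that unlabeled head nodes can remove the model dimension $d$ from the cost of labels: the rate $\sqrt{d/m}$ for $m$ labels becomes $\sqrt{1/m}+Q$, where $Q$ is the first-stage training error.

That analysis treats isolated tails and fully connected heads. Aggregation over these heads has rank one, so the first-stage network gives them all the same prediction. Hence $Q$ is at least the fraction of labels in the minority class. This leaves the motivating questions open. Can heads of bounded degree remove the dimension with no residual error? How many labels are then needed, and how large must a head be?

Here we answer these questions with matching exponents, for every tail degree $k\ge2$ and every larger head degree $D$. We assume no smoothness, margin, community structure or realizability.

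The key idea is that the best tail predictor is the sign of a label-weighted moment tensor of order $k$, while unlabeled heads reveal unweighted moments up to order $D$. When $D\ge2k$, a familiar spectral argument confines the tensor to an ellipsoid. When $D<2k$, that ellipsoid cannot be observed. We determine how much the lower moments still constrain the tensor, and turn the answer into a two-stage training strategy, Shortlist, that applies to any class of GNNs with finite VC dimension.

## 2 General Setup and Conventional Training

### 2.1 General Setup

Fix integers $D\ge k\ge2$ and a constant $\kappa>1$.

- **Nodes.** A node has a hidden type $\theta$ and a label $Y\in\{\pm1\}$, with an arbitrary joint law.
- **Messages.** Given $(\theta,Y)$, its messages $X_1,X_2,\dots$ are i.i.d. from a law $\mu_\theta$ on a space $\mathcal X$. With $\mu=\mathbb E\mu_\theta$, we assume $\mu_\theta\le\kappa\mu$. None of these laws is known.
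- **Data.** We observe $m$ labeled heads and a number of unlabeled heads. They are independent, and each has $D$ messages.
- **GNNs.** $\mathcal F$ is a class of permutation-invariant maps $\mathcal X^k\to\{\pm1\}$ with VC dimension at most $d$, where $d\ge1$. We assume the usual measurability conditions.
- **Loss.** The tail error is $\operatorname{err}(f)=\mathbb P(f(X_1,\dots,X_k)\ne Y)$.

Let $m^*(\varepsilon)$ be the least $m$ with the following property. For every $\mathcal X$ and $\mathcal F$, some learner with $m$ labeled heads and finitely many unlabeled heads achieves
$$\mathbb E\operatorname{err}(\hat f)\le\inf_{f\in\mathcal F}\operatorname{err}(f)+\varepsilon$$
in every model above. The setup covers two standard graph models.

**User–item graphs.** A user's type is a distribution over items, and each message is an interaction. No user favors an item by more than $\kappa$ times its overall popularity.

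**Sparse random graphs.** Give nodes i.i.d. types and independent degree weights. Join each pair with probability proportional to their weights times $W(\theta,\theta')$, where $W\le\kappa$ is symmetric with unit row means. In the local tree limit (Bollobás, Janson and Riordan, 2007), take a message to be the whole branch below one neighbor, including its features. A neighbor's type has density $W(\theta,\cdot)$, so $\mu_\theta\le\kappa\mu$ holds at every depth.

A node's own feature can serve as one message when it is exchangeable with the others. Some such restriction is necessary. Otherwise the label could depend only on a feature unrelated to the graph, which is ordinary supervised learning.

### 2.2 Conventional Training

Without unlabeled nodes, $\Omega(d)$ labels are needed, whether or not edges are dropped. To see this, draw $\psi\in\{\pm1\}^d$ uniformly and let $Y$ be a fair sign. Let a message be a uniform index $x\in[d]$ together with a sign of mean $\beta Y\psi_x$, where $\beta=\min(\kappa-1,1/2)$. The $2^d$ Bayes rules have error bounded away from $1/2$. If $m\ll d$, however, most tails contain only unseen indices, and on these the learner can only guess.

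## 3 Shortlist: A Label-Optimal Training Strategy

Throughout, put
$$r=\min\{k,\lfloor D/2\rfloor\},\qquad \gamma=\frac{k-r}{k-1}.$$
The first stage uses $2n$ unlabeled heads to reduce $\mathcal F$ to a finite list. The second stage uses the labels to choose from that list.

**Synthetic tail inputs.** Keep one message from each of the first $n$ heads, giving a pool $x_1,\dots,x_n$. Every $k$-tuple from the pool is a synthetic tail. Functions on the pool, or on its tuples, carry the inner product given by the average of their product.

**Supervision on the synthetic tails.** A *teacher* is a law of a pair $(Y,v)\in[-1,1]\times[0,\kappa]^n$. Its table of soft pseudo-labels is $T=\mathbb E[Yv^{\otimes k}]$.

A *section* is a function $f(\cdot,x_{i_2},\dots,x_{i_k})$ with $f\in\mathcal F$. A teacher is *$\xi$-consistent* if, for $l\in\{2,2r\}$ and all sections $s_1,\dots,s_l$,
$$\Big|\,\mathbb E\prod_{t\le l}\langle s_t,v\rangle-\widehat{\mathbb E}\prod_{t\le l}s_t(X_t)\Big|\le\xi .$$
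Here $\widehat{\mathbb E}$ averages over the other $n$ unlabeled heads. We compare tables in the seminorm $\|T\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle T,f\rangle|$.

> **Algorithm 1: Shortlist.**
>
> *First stage: no labels.*
> 1. Choose a maximal set of $\xi$-consistent teachers whose tables are more than $\varepsilon/4$ apart.
> 2. For each of their tables $T$, fit a student $f_T\in\arg\max_{f\in\mathcal F}\langle T,f\rangle$.
>
> *Second stage.*
>
> 3. Drop all but $k$ edges from each labeled head.
> 4. Return the student with the fewest mistakes on these nodes, or any $f\in\mathcal F$ if the list is empty.

## 4 Theoretical Analysis

Our theorem shows three things.

1. **Unlabeled heads remove the dimension.** The number of labels does not depend on $d$, and no residual term like $Q$ remains.
2. **Head degree changes the exponent.** Below $D=2k$, every two additional neighbors lower it by exactly $2/(k-1)$.
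3. **The gain ends at drop ratio one half.** The exponent equals $4$ precisely when $D\ge2k$. In particular, no fixed head degree gives excess error $O(m^{-1/2})$.

**Theorem 1.** *Let $k\ge2$. Suppose $D>k$, or $D=k$ is even. Then, as $\varepsilon\to0$,*
$$m^*(\varepsilon)=\varepsilon^{-4-2\gamma+o(1)}.$$
*Shortlist attains this with $\tilde O(d\,\varepsilon^{-4r-4})$ unlabeled heads.*

*Proof.* This follows from Theorem 2, which the Appendix states and proves. ∎

| Exponent $4+2\gamma$ | $D=2,3$ | $D=4,5$ | $D=6,7$ | $D=8,9$ | $D\ge10$ |
|---|---|---|---|---|---|
| $k=2$ | 6 | 4 | 4 | 4 | 4 |
| $k=3$ | – | 5 | 4 | 4 | 4 |
| $k=4$ | – | 16/3 | 14/3 | 4 | 4 |
| $k=5$ | – | – | 5 | 9/2 | 4 |

## 5 Related Work

### Methods and Theory for Tail Nodes

TuneUp combines pseudo-labels (Lee, 2013) with DropEdge (Rong et al., 2020). Tail-GNN (Liu, Nguyen and Fang, 2021) and Cold Brew (Zheng et al., 2022) change the model instead. Subramonian, Kang and Sun (2024) study the causes of degree bias. Chen, Donnat, Klopp and Schmidt-Hieber (2026) and Keriven and Viegas (2026) prove node-level generalization bounds. We know of no earlier minimax exponent in terms of head and tail degree.

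### Learning from Several Views

The use of conditionally independent views goes back to Blum and Mitchell (1998). The closest results are two-view analyses. Tosh, Krishnamurthy and Hsu (2021) bound the squared approximation error of an embedding by the inverse of its dimension. Zhai et al. (2024) obtain a squared estimation error of order $m^{-1/2}$, free of model complexity, for a known augmentation law with bounded $\chi^2$-divergence.

This known two-view mechanism underlies the upper bound with exponent $4$. It requires two disjoint tails inside one head, so it does not apply when $D<2k$.

Rabani, Schulman and Swamy (2014) and Vandermeulen and Scott (2019) show that groups of $2K-1$ samples identify a mixture of $K$ components. Our mixtures may have infinitely many components and need not be identifiable.

### Proof Techniques

Learning from a cover is due to Benedek and Itai (1991). Lemma 1 combines Maurey's sampling argument, a heavy/light split as in Alon, Yuster and Zwick (1997), and the entropy method behind quantum Shearer inequalities (Carlen and Lieb, 2008; Berta, Sutter and Walter, 2019). Lemma 2 uses a potential argument in the style of Frieze and Kannan (1999).

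The contraction bound in Lemma 4 follows an idea of Mingo and Speicher (2012). Repairing an almost uniform distribution by mixing appears in Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018). Those results need small low-degree Fourier mass. Ours starts polynomially large, so we first cancel it using cumulants.

## 6 Conclusions

We determined the minimax label exponent for transferring from heads of degree $D$ to tails of degree $k$. Unlabeled heads make the label cost independent of the network, and the exponent improves until their degree reaches $2k$.

The result is statistical, and we do not claim that Shortlist runs in polynomial time. Constants depend on $k$, $D$ and $\kappa$. When $D=k$ is odd, we prove only the upper bound.

---

## Appendix: Theoretical Analysis

### A.1 Technical Details

Constants $C$, $c_0>0$ and those in $O(\cdot)$ may change between lines. They depend only on $k,D,\kappa$ and, in A.3, on a fixed parameter $\eta$. Unmarked tensor norms are Euclidean.

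**Theorem 2 (detailed version of Theorem 1).** *Let $D\ge k\ge2$.*

**(a)** *For $\varepsilon\le1/2$, Shortlist has expected excess error at most $\varepsilon$ with*
$$m=O\big(\varepsilon^{-4-2\gamma}\log^3(1/\varepsilon)\big),\qquad n=\tilde O\big(d\,\varepsilon^{-4r-4}\big),\qquad \xi=C\sqrt{d\log n/n}.$$

**(b)** *Suppose $k\le2r$. For every $\delta>0$ and all sufficiently small $\varepsilon$, there is a family of models on a finite set $\mathcal X$ that all have the same law of unlabeled heads. Every learner with at most $\varepsilon^{-4-2\gamma+\delta}$ labeled heads has expected error more than $\varepsilon$ above the Bayes error in one of these models.*

Part (b) gives the lower bound of Theorem 1 by taking $\mathcal F$ to be all permutation-invariant classifiers on $\mathcal X^k$.

We recall four standard facts.

**(F1) Vapnik–Chervonenkis inequality.** Suppose a uniformly bounded function class has at most $\Gamma$ restrictions to any $2n$ points. With probability $1-\delta$, all its means over $n$ i.i.d. points are within $O(\sqrt{\log(2\Gamma/\delta)/n})$ of their expectations. VC dimension $d$ gives $\Gamma\le(2n+1)^d$. The bound also holds for U-statistics of fixed order, which are averages of i.i.d. means (Hoeffding, 1963).

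**(F2) Matrix entropy** (Lieb and Ruskai, 1973). Let $\rho\succeq0$ have trace one on a tensor product, and let $S(\rho)=-\operatorname{tr}\rho\log\rho$. Its partial traces satisfy $S(\rho_{123})+S(\rho_2)\le S(\rho_{12})+S(\rho_{23})$. For $\sigma\succ0$, the quantity $\operatorname{tr}\rho(\log\rho-\log\sigma)$ does not increase when a partial or full trace is applied to both operators.

**(F3) Matrix Khintchine inequality** (see Tropp, 2012). For independent signs $g_i$ and $d_1\times d_2$ matrices $A_i$, the $L^t$ norm of $\|\sum g_iA_i\|_{\rm op}$ is at most
$$C_t\sqrt{\log(d_1+d_2)}\,\max\Big\{\Big\|\sum A_iA_i^*\Big\|_{\rm op},\ \Big\|\sum A_i^*A_i\Big\|_{\rm op}\Big\}^{1/2}.$$

**(F4) Gaussian polynomials** (Janson, 1997; Peccati and Taqqu, 2011). A joint cumulant of Wick monomials is a sum of products of covariances. The sum runs over pairings of their factors that connect all the monomials and have no pair inside one monomial. For a Gaussian polynomial of bounded degree, the $L^t$ norm is at most $C_t$ times the $L^2$ norm.

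### A.2 Proof of Theorem 2(a)

The main step bounds the freedom left in the label tensor once the low moments are known.

**Lemma 1.** *Let $J\ge3$. Consider a family of laws of $(Y,v)$ with $|Y|\le1$ and $\|v\|\le1$ in a Euclidean space $H$. Suppose that, for $l\in\{1,r\}$, the operators $\Sigma_l=\mathbb E[v^{\otimes l}(v^{\otimes l})^*]$ of any two members differ by at most $1/J$ in operator norm. Then the tensors $T=\mathbb E[Yv^{\otimes k}]$ are covered by $\exp(CJ^{1+\gamma}\log J)$ balls of radius $C\sqrt{\log J/J}$.*

*Proof.* For random vectors $a,b$ with $\|b\|\le1$,
$$\|\mathbb E[Ya\otimes b]\|^2\le\|\mathbb E\,aa^*\|_{\rm op}.\tag{1}$$
Indeed, if the matrix $U$ has Euclidean norm one, then $(\mathbb E|a^*Ub|)^2\le\mathbb E\|U^*a\|^2\le\|\mathbb E\,aa^*\|_{\rm op}$.

Fix a reference member, with operators $\bar\Sigma_l$. Project $v$ onto the eigenvectors of $\bar\Sigma_1$ with eigenvalue above $1/J$. This preserves the hypotheses. By (1), applied one factor at a time, it moves each $T$ by at most $k\sqrt{2/J}$. We may therefore assume that $\dim H\le J$ and that all eigenvalues of $\bar\Sigma_1$ exceed $1/J$.

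Put $B=J^\gamma$. Let $P$ project onto the eigenvectors of $\bar\Sigma_1$ with eigenvalue above $1/B$, so $\operatorname{rank}P\le B$. Let $T'$ be $T$ with $P^\perp$ applied to its first factor. By telescoping and the symmetry of $T$, the difference $T-P^{\otimes k}T$ is a sum of $k$ fixed linear contractions of $T'$. It suffices to cover $P^{\otimes k}T$ and $T'$ separately.

*Heavy part.* The tensor $P^{\otimes k}T$ lies in the convex hull of the tensors $\pm w^{\otimes k}$, with $w$ in the unit ball of the range of $P$. Sampling shows that it is within $J^{-1/2}$ of an average of $J$ such tensors. Round each $w$ to a $J^{-1/2}$-net of size at most $(3\sqrt J)^B$. This gives a cover of radius $O(J^{-1/2})$ and size $\exp(CJB\log J)$.

*Light part.* If $r=1$, then $B=J$ and $T'=0$. So let $r\ge2$.

Put $\Sigma'=(P^\perp\otimes I)\bar\Sigma_r(P^\perp\otimes I)$, and let $\Pi$ project onto its eigenvectors with eigenvalue above $1/J$. We have $\Pi\preceq J\Sigma'$ and $\operatorname{tr}_{2,\dots,r}\Sigma'\preceq P^\perp\bar\Sigma_1P^\perp$. Therefore
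$$\operatorname{tr}\Pi\le J,\qquad \operatorname{tr}_{2,\dots,r}\Pi\preceq(J/B)I.\tag{2}$$

The projection $\Pi$ is invariant under permutations of factors $2,\dots,r$. For each $(r-1)$-subset $E\subseteq\{2,\dots,k\}$, let $\Pi_E$ act as $\Pi$ on the factors $\{1\}\cup E$ of $H^{\otimes k}$. Set $A=\sum_E(I-\Pi_E)$.

By (1), $\|(I-\Pi_E)T'\|^2\le2/J$, so $\langle T',AT'\rangle\le C/J$. Let $L$ be the span of the eigenvectors of $A$ with eigenvalue at most $1/\log J$. Then every $T'$ is within $C\sqrt{\log J/J}$ of the unit ball of $L$. A $J^{-1/2}$-net of that ball finishes the proof, once we show
$$\dim L\le CJ^{1+\gamma}.\tag{3}$$

*Dimension of $L$.* Assume $L\neq0$, and let $\rho$ be the projection onto $L$ divided by $\dim L$. It is invariant under permutations of factors $2,\dots,k$. Let $\rho^{(t)}$ be its marginal on the first $t$ factors, and put $h(t)=S(\rho^{(t)})$. By this symmetry and (F2), $h$ is concave on $\{1,\dots,k\}$. Also $h(k)=\log\dim L$.

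Take $\sigma=\Pi+J^{-r}(I-\Pi)$. Since $\operatorname{tr}\rho A\le1/\log J$,
$$-\operatorname{tr}\rho^{(r)}\log\sigma=r\log J\cdot\operatorname{tr}\rho^{(r)}(I-\Pi)\le r.$$
By (2) and $\dim H\le J$, we have $\operatorname{tr}\sigma\le2J$ and $\operatorname{tr}_{2,\dots,r}\sigma\preceq(2J/B)I$. Apply the monotonicity in (F2) to the full trace and to this partial trace. We obtain
$$h(r)\le r+\log(2J),\qquad h(r)-h(1)\le r+\log(2J/B).$$
Concavity now gives
$$h(k)\le h(r)+\frac{k-r}{r-1}\big(h(r)-h(1)\big)\le\Big(1+\frac{k-r}{r-1}(1-\gamma)\Big)\log J+C.$$
Since $1-\gamma=(r-1)/(k-1)$, this is (3). ∎

Consistency controls moments only along sections. The next lemma shows that this is enough.

**Lemma 2.** *If $\xi\le(2J)^{-r-1}/8$, the tables of $\xi$-consistent teachers split into at most $\exp(CJ^{1+\gamma}\log J)$ sets of $\|\cdot\|_{\mathcal F}$-diameter at most $C\sqrt{\log J/J}$.*

*Proof.* Divide every $v$ by $\kappa$, so that $\|v\|\le1$. Fix a consistent teacher, with expectation $\bar{\mathbb E}$.

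For a list of sections $s_1,\dots,s_R$, define $Vv=(\langle s_i,v\rangle)_{i\le R}\in\mathbb R^R$ and $Z=(I+V^*V)^{-1}$. Start with the empty list. While some section satisfies $\bar{\mathbb E}\langle Zs,v\rangle^2>1/J$, append it.

Sections have norm one. By the Sherman–Morrison formula, each step lowers $\bar{\mathbb E}\langle v,Zv\rangle\in[0,1]$ by
$$\frac{\bar{\mathbb E}\langle Zs,v\rangle^2}{1+\langle s,Zs\rangle}\ge\frac1{2J}.$$
So the process stops with $R\le2J$.

For any section $s$, we have $Zs=s-\sum_i\alpha_is_i$, where $\alpha=(I+VV^*)^{-1}Vs$ has norm at most one. The moments of two consistent teachers along sections differ by at most $2\xi$. Hence *every* consistent teacher satisfies
$$\mathbb E\langle Zs,v\rangle^2\le1/J+2\xi(1+\sqrt R)^2\le2/J.\tag{4}$$

The map $\Phi=(I+VV^*)^{-1/2}V$ is a contraction with $\Phi^*\Phi=I-Z$. Telescope $v^{\otimes k}-((I-Z)v)^{\otimes k}$ into $k$ terms, each containing one factor $Zv$. Since $f$ is symmetric, its pairing with each term is at most the root mean square of $\langle s,Zv\rangle$ over the sections $s$ of $f$. By (4),
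$$\big|\langle T,f\rangle-\langle\Phi^{\otimes k}T,\Phi^{\otimes k}f\rangle\big|\le k\sqrt{2/J}.$$
Any two consistent tables therefore satisfy
$$\|T_1-T_2\|_{\mathcal F}\le\|\Phi^{\otimes k}(T_1-T_2)\|+2k\sqrt{2/J}.$$

Finally, the operators $\Sigma_1$ and $\Sigma_r$ of $Vv$ differ between consistent teachers by at most $2\xi R^r\le1/J$. The same holds for $\Phi v$. Apply Lemma 1 to the laws of $(Y,\Phi v)$. ∎

**Lemma 3.** *Let $v_\theta$ be $d\mu_\theta/d\mu$ restricted to the pool, and let $\xi=C\sqrt{d\log n/n}$. With probability $1-O(1/n)$, the teacher $(Y,v_\theta)$ is $\xi$-consistent, and its table satisfies*
$$|\langle T,f\rangle-(1-2\operatorname{err}(f))|\le\xi\quad\text{for all }f\in\mathcal F.$$

*Proof.* Put $\xi_0=\sqrt{d\log n/n}$. Fix $\theta$ and indices $i_2,\dots,i_k$. Condition on those pool points and apply (F1) to the others. Then take a union bound over the indices. With probability $1-n^{-2}$, every section satisfies
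$$\langle s,v_\theta\rangle=\int s\,d\mu_\theta+O(\xi_0).$$
By Fubini's theorem and Markov's inequality, with probability $1-1/n$ this holds for all but a $1/n$ fraction of types. In that event, conditional independence of the messages gives, uniformly over sections,
$$\mathbb E\prod_t\langle s_t,v_\theta\rangle=\mathbb E\prod_t s_t(X_t)+O(\xi_0).$$

Given the pool, products of $l$ sections have at most $(n^{k-1}(2n+1)^d)^l$ restrictions to $2n$ heads. Applying (F1) to the second sample proves consistency.

Lastly, $\langle T,f\rangle$ is within $O(1/n)$ of a U-statistic. Its kernel is $f$ times a fixed bounded function, and its mean is $\mathbb E[Yf]=1-2\operatorname{err}(f)$. Apply (F1) once more. ∎

*Proof of Theorem 2(a).* Take $J=C\varepsilon^{-2}\log(1/\varepsilon)$, so that the diameter in Lemma 2 is at most $\varepsilon/4$. The condition on $\xi$ holds for some $n=\tilde O(dJ^{2r+2})$. The list then has at most $\exp(CJ^{1+\gamma}\log J)$ students.

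On the event of Lemma 3, some listed table is within $\varepsilon/4$ of the true teacher's table. Its student has excess error at most $\varepsilon/4+\xi$.

Thinned labeled heads have the law of labeled tails and are independent of the list. By Hoeffding's inequality, the final selection costs $O(\sqrt{J^{1+\gamma}\log J/m})$ in expectation. The stated $m$ makes this at most $\varepsilon/4$. The terms $\xi$ and $O(1/n)$ total at most $\varepsilon/2$. ∎

**Remark.** Heads and tails need not have the same distribution of types. Suppose the tail type law has density $\omega\le\kappa'$ with respect to the head type law, and the labels come from real tails. The same proof applies with the teacher label $\omega(\theta)\mathbb E_{\rm tail}[Y\mid\theta]/\kappa'$, and with $\varepsilon/\kappa'$ in place of $\varepsilon$.

### A.3 Proof of Theorem 2(b)

We plant a random sign tensor in the label correlations and cancel every trace of it in the unlabeled moments. The first lemma shows which cumulants are available for the cancellation.

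For a tensor $K$ of order at least two, let $\|K\|_{\rm fl}$ be the largest operator norm of a matrix obtained by splitting its indices into two nonempty groups. This norm dominates every entry. Fix $\eta\in(0,1)$, let $q$ be a large integer, and put
$$\lambda=q^{-\eta},\qquad b=4kD.$$

**Lemma 4.** *Let $\Gamma_2,\dots,\Gamma_D$ be symmetric tensors on $\mathbb R^p$, where $\Gamma_l$ has order $l$ and $\|\Gamma_l\|_{\rm fl}\le\lambda$. There is a centered random vector $\zeta$ whose order-$l$ cumulants at distinct indices equal the entries of $\Gamma_l$ up to $O(q^{-b})$, for $2\le l\le D$. Moreover, $\mathbb E|\zeta_i|^t\le C_t$ for all $i$ and $t\ge1$. The constants do not depend on $p$.*

*Proof.* We first bound contractions. Contract two tensors along at least one index, leaving each with a free index. We claim that the norm of the result is at most the product of their norms.

Given a split of the free indices into inputs and outputs, we can order the two tensors so that the first has an input and the second has an output. Treat the contracted indices as outputs of the first and inputs of the second. The resulting matrix is a product of two flattenings, each tensored with an identity. This proves the claim. By merging adjacent tensors repeatedly, the product bound extends to every connected network without self-loops in which each tensor has a free index.

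For a symmetric tensor $A$ of order $l$, take $x\sim N(0,I_p)$ and define
$$\zeta^A_i=x_i+\frac1{l!}\sum_{i_2,\dots,i_l}A_{i\,i_2\cdots i_l}\,{:}x_{i_2}\cdots x_{i_l}{:}\,,$$
where the colons denote the Wick product. By (F4), each cumulant tensor of order between $2$ and $D$ is a sum of $O(1)$ connected networks. Their vertices are copies of $A$ or of the identity, each with a free index. There are three cases.

- Networks with no copy of $A$ contribute the identity at order two.
- Networks with one copy occur only at order $l$. They contribute $l\,(l-1)!\,A/l!=A$.
- All others contribute norm $O(\|A\|_{\rm fl}^2)$, provided $\|A\|_{\rm fl}\le1$.

Now add independent vectors $\zeta^{\Gamma_2},\dots,\zeta^{\Gamma_D}$. Cumulants add, so the sum has cumulants $\Gamma_l+E_l$, apart from a multiple of the identity at order two. The errors $E_l$ are symmetric, and $\|E_l\|_{\rm fl}=O(\lambda^2)$.

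Adding independent vectors $\zeta^{-E_l}$ reduces the errors to $O(\lambda^4)$. After $O(1)$ such rounds they are $O(q^{-b})$. Each coordinate of the total is a Gaussian polynomial of degree below $D$ with variance $O(1)$, so (F4) bounds its moments. ∎

#### The cumulants to be prescribed

Put
$$N=q^{k-1},\qquad p=q^{k-r}=N^\gamma .$$
A type will be a sign vector $w=(u,z)$. Here $u$ is one block of $p$ signs, and $z$ consists of $k-1$ blocks of $q$ signs. For $a\in[q]^{k-1}$, let $z_a$ be the product of the $k-1$ variables that $a$ selects, one from each block. The hidden parameter is a uniform sign matrix $G=(G_{ia})$ of size $p\times N$.

For a tuple $\mathbf a=(a_1,\dots,a_l)$, let $z_{\mathbf a}=\prod_tz_{a_t}$. Let $\deg\mathbf a$ be the degree of this monomial after squares are cancelled. If $l$ is even, then $\deg\mathbf a$ is even. If $l$ is odd, the reduced monomial meets every block of $z$, so $\deg\mathbf a\ge k-1$.

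Call $\mathbf a$ *visible* if $l$ is even and $l+\deg\mathbf a\le2r$. For $1\le l\le D$ we define numbers $c(\mathbf a)$ recursively, together with
$$M(\mathbf a)=\sum_{\pi}\prod_{I\in\pi}c(\mathbf a_I),$$
where $\pi$ runs over the partitions of $[l]$. The rules are as follows.

- If $l=1$, set $c(\mathbf a)=1$.
- If $\mathbf a$ is visible, choose $c(\mathbf a)$ so that $M(\mathbf a)=0$.
- Otherwise, set $c(\mathbf a)=0$.

Both $c$ and $M$ are symmetric and $O(1)$. Define
$$\Gamma_l(z)_{i_1\cdots i_l}=\lambda^lN^{-l/2}\sum_{\mathbf a}c(\mathbf a)\,z_{\mathbf a}\prod_{t\le l}G_{i_ta_t}$$
at distinct indices, and let the other entries be zero.

**Lemma 5.** *Assume $k\le2r$. For each fixed $z$, with probability at least $1-q^{-2b}$ over $G$, we have $\|\Gamma_1(z)\|_\infty\le1$ and $\|\Gamma_l(z)\|_{\rm fl}\le\lambda$ for all $2\le l\le D$.*

*Proof.* Hoeffding's inequality handles $\Gamma_1$. The other tensors vanish unless $l=2s\le2r$, so fix such an $l$.

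*Step 1: every split shares many variables.* Suppose $c(\mathbf a)\ne0$, and split the positions of $\mathbf a$ into nonempty sets $I$ and $I'$. We claim that at least $k-r$ variables of $z$ occur in both $\mathbf a_I$ and $\mathbf a_{I'}$, counting occurrences before cancellation.

Use induction on the length of $\mathbf a$. If some proper subtuple with $c\ne0$ meets both sides, apply the induction hypothesis to it. Otherwise, since $\mathbf a$ is visible,
$$0=M(\mathbf a)=c(\mathbf a)+M(\mathbf a_I)M(\mathbf a_{I'}).$$
Thus neither side is visible. It follows that $|I|+\deg\mathbf a_I\ge k$. For odd $|I|$ this holds because the degree is at least $k-1$, and for even $|I|$ it holds because $2r\ge k$. The same is true of $I'$. So the number of variables common to the two reduced monomials is
$$\tfrac12(\deg\mathbf a_I+\deg\mathbf a_{I'}-\deg\mathbf a)\ge\tfrac12(2k-2r).$$
This proves the claim.

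*Step 2: the coefficient tensor.* Let $K(\mathbf a)=N^{-s}c(\mathbf a)z_{\mathbf a}$. Sort the tuples into $O(1)$ patterns, according to which entries coincide within each block.

A visible tuple has $2s(k-1)$ variable occurrences, and at most $2r-2s$ variables occur exactly once. So it has at most $s(k-1)+r-s$ distinct variables. Hence
$$\|K\|^2\le CN^{-s}q^{r-s}.$$

Now fix a split $I,I'$ and a pattern on which $c\neq0$. Suppose $e$ variables occur only in $I$ and $e'$ occur only in $I'$. This part of the flattening has at most $q^{e'}$ nonzero entries per row and $q^{e}$ per column. By Schur's test, its squared operator norm is at most $CN^{-2s}q^{e+e'}$. Step 1 shows that at least $k-r$ of the distinct variables are counted in neither $e$ nor $e'$. Therefore
$$\|K\|_{\rm fl}^2\le CN^{-s}q^{r-s}/p.$$

Writing $\nu(K)=\max\{\|K\|_{\rm fl},\,p^{-1/2}\|K\|\}$, we conclude that
$$\nu(K)^2\le CN^{-s}q^{r-s}/p=Cp^{-l}q^{(s-1)(k-2r)}\le Cp^{-l}.\tag{5}$$

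*Step 3: applying $G$.* Apply a random sign matrix with at most $p$ rows to one index of a fixed tensor $K'$ whose dimensions are at most $N$. Consider a flattening with that index on the row side. It has the form $\sum_{i,a}g_{ia}\,e_i\otimes K'_a$, where the $K'_a$ are slices of $K'$. The two variance terms in (F3) are at most
$$\Big\|\sum_aK'_aK_a'^*\Big\|_{\rm op}\le\|K'\|^2\qquad\text{and}\qquad p\Big\|\sum_aK_a'^*K'_a\Big\|_{\rm op}\le p\|K'\|_{\rm fl}^2.$$
When the result is viewed as a single vector, the variance term is at most $p\|K'\|^2$. So this operation multiplies $\nu$ by at most $C_t\sqrt{p\log q}$ in $L^t$.

Color $[p]$ uniformly at random with $l$ colors, giving classes $V_1,\dots,V_l$. Then $\Gamma_l(z)$ is $l^l$ times the average of its restrictions to $V_1\times\dots\times V_l$. Each restriction is $\lambda^l$ times the result of applying $l$ *independent* sign matrices to $K$. By (5) and Minkowski's inequality, the $L^t$ norm of $\|\Gamma_l(z)\|_{\rm fl}$ is at most $C_t\lambda^l(\log q)^{l/2}$.

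Since $l\ge2$, Markov's inequality with a large fixed $t$ finishes the proof. ∎

#### The hard family

Write $w_S$ for the product of the coordinates of $w$ in $S$. Call a quantity *negligible* if it is $O(q^{-3kD})$. Put
$$\tau=\tfrac12\lambda^2N^{-1/2}.$$

**Lemma 6.** *Assume $k\le2r$. For each $G$ there is a law of $(Y,w)$ with the following properties.*

1. *Any $D$ coordinates of $w$ are exactly uniform.*
2. *For $|S|\le D$, the average over $G$ of $(\mathbb E[Yw_S])^2$ is $O(1/N)$.*
3. *For all but a $q^{-b}$ fraction of $G$, and all $i$ and $a$, we have $\mathbb E[Yu_iz_a]=\tau G_{ia}$ up to a negligible error. For these $G$, the correlation of $Y$ with every proper subproduct of $u_iz_a$ is negligible.*

*Proof.* Call $z$ good for $G$ if the bounds of Lemma 5 hold. Call $G$ good if all but a $q^{-b}$ fraction of $z$ are good for it. By Markov's inequality, at most a $q^{-b}$ fraction of $G$ are bad. For bad $G$, let $(Y,w)$ be uniform.

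For good $G$, draw $Y$ and $z$ independently and uniformly. If $z$ is bad, draw $u$ uniformly. If $z$ is good, draw $\zeta$ from Lemma 4 for the tensors $\Gamma_l(z)$, and put
$$\zeta'=Y\Gamma_1(z)+\zeta.$$
Then draw the signs $u_i$ independently, with means $\lambda\zeta'_i$ clipped to $[-1,1]$.

Condition on $Y$ and a good $z$. At distinct indices, the order-$l$ cumulant of $\zeta'$ is $Y^l\Gamma_l(z)+O(q^{-b})$, because $\Gamma_l=0$ for odd $l\ge3$. All moments of $\zeta'_i$ are bounded, so clipping changes product moments by only $O(q^{-b})$. For distinct $i_1,\dots,i_l$, the moment–cumulant formula gives
$$\mathbb E[u_{i_1}\cdots u_{i_l}\mid Y,z]=Y^l\lambda^{2l}N^{-l/2}\sum_{\mathbf a}M(\mathbf a)z_{\mathbf a}\prod_tG_{i_ta_t}+O(q^{-b}).$$

Let $w_S=u_{i_1}\cdots u_{i_l}\chi(z)$, where $\chi$ is a monomial, $l\ge1$ and $|S|\le D$. Multiply the last formula by $\chi(z)$ and average over $z$. The bad $z$ contribute $O(q^{-b}N^{D/2})$. So, up to a negligible error,
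$$\mathbb E[w_S\mid Y]=Y^l\lambda^{2l}N^{-l/2}\sum_{\mathbf a:\,z_{\mathbf a}=\chi}M(\mathbf a)\prod_tG_{i_ta_t}.\tag{6}$$

If $l$ is even, then $p\ge2$, so $r=\lfloor D/2\rfloor$. Every tuple in (6) is then visible, and the sum vanishes. If $l$ is odd, averaging over $Y$ removes the sum. Monomials in $z$ alone have conditional mean zero. Hence $e_S=\mathbb Ew_S$ is negligible for all $1\le|S|\le D$.

There are $O(q^{kD})$ such sets, so $1-\sum_Se_Sw_S$ is a probability density on the cube. Mix it equally with the law constructed so far, giving the new component an independent fair label. This yields property 1 and halves every $\mathbb E[Yw_S]$.

The sum in (6) has at most $N^{l-1}$ terms, because $a_1,\dots,a_{l-1}$ and $\chi$ determine $a_l$. These terms are orthogonal as functions of $G$, which gives property 2. For property 3, take $l=1$ in (6), and note that $Y$ is a fair sign independent of $z$. ∎

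*Proof of Theorem 2(b).* Let $\beta=\min(\kappa-1,1/2)$. A node of type $w$ generates a message $(x,\sigma)$ as follows. It picks one of the $k$ blocks uniformly, a uniform coordinate $x$ in that block, and a sign $\sigma$ with mean $\beta w_x$.

By property 1, $\sigma$ is a fair sign under $\mu$. So the likelihood ratio is $1+\beta\sigma w_x\in[1/2,\kappa]$. The same property shows that the law of an unlabeled head does not depend on $G$.

*Information in the labels.* For $l\le D$, put
$$T_l=\mathbb E\Big[Y\prod_{t\le l}(1+\beta\sigma_tw_{x_t})\Big].$$
With respect to $\mu^D$ and a fair label $y$, a labeled head has density $h+yT_D$. Here $h\ge2^{-D}$ does not depend on $G$.

The KL divergence of this density from $h$ is at most its $\chi^2$-divergence, $\int T_D^2/h\,d\mu^D$. By property 2, the average of this over $G$ is $O(1/N)$. Therefore
$$I(G;\text{data})\le Cm/N,\tag{7}$$
whatever the number of unlabeled heads.

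*Error on tails.* The excess of $\operatorname{err}(\hat f)$ over the Bayes error is
$$\tfrac12\int(|T_k|-\hat fT_k)\,d\mu^k,$$
and the integrand is nonnegative. Restrict the integral to the event that the $k$ messages come from $k$ different blocks. This event has probability $k!/k^k$. On it, the coordinates form a uniform pair $(i,a)$.

For good $G$, property 3 gives $T_k=\beta^k\tau G_{ia}\prod_t\sigma_t$ on this event, up to a negligible error. Let $\hat G_{ia}\in[-1,1]$ be the $\mu^k$-average of $\hat f\prod_t\sigma_t$ given $(i,a)$. Averaged over $G$ and the data, the excess error is at least
$$c_0\tau\Big(1-\frac1{pN}\sum_{i,a}\mathbb E[\hat G_{ia}G_{ia}]-o(1)\Big).$$

Pinsker's inequality gives $\mathbb E[\hat G_{ia}G_{ia}]\le\sqrt{2I(G_{ia};\text{data})}$. The entries of $G$ are independent, so these mutual informations sum to at most the bound in (7). By concavity of the square root, the average in the last display is at most $C\sqrt{m/(pN^2)}$.

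Consequently, for a small enough constant $c_0$, any learner with
$$m\le c_0\,pN^2=c_0N^{2+\gamma}$$
has expected excess error at least $c_0q^{-2\eta}N^{-1/2}$ for some $G$. Given $\varepsilon$, choose the largest $q$ for which this error exceeds $\varepsilon$. The number of labels required is then at least a constant times
$$\varepsilon^{-(4+2\gamma)/(1+4\eta/(k-1))}.$$
Taking $\eta$ small in terms of $\delta$ completes the proof. ∎
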